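# Polynomial-size semidefinite relaxations with vanishing gap for the Point Packing in a Square problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex relaxations of the problem of spreading $n$ points in the unit square so that their smallest distance is as large as possible. We use moment relaxations of the plain quadratic formulation in which a monomial may have high degree but involves few points. With a constant number of points per monomial, we obtain a semidefinite program of polynomial size whose relative gap is $O(n^{-1/2})$. For all sufficiently large $n$, its bound is strictly better than the classical bound of Oler. With $O(\sqrt n)$ points per monomial, a program of size $\exp(O(\sqrt n\log(n/\varepsilon)))$ gives the optimal squared distance within any $\varepsilon\in(0,1)$. No symmetry-breaking or other valid constraints on the points are needed. The constants are large, and the results are theoretical.

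*Keywords:* semidefinite relaxation, nonconvex NLP, Oler's inequality, point packing in a square

## 1. Introduction

Packing equal circles in a square is a standard test for global optimization methods; see [1] for its history. We use the following equivalent form.

> Point Packing in a Square (PPS). Given $n\ge4$, find the largest number $m^*$ such that $[0,1]^2$ contains $n$ points at mutual distances at least $m^*$.

Let $N=\{1,\dots,n\}$ and $p_i=(x_i,y_i)$. Since $m^*\le1$, the number $\alpha^*=(m^*)^2$ is the optimal value of

$$\max\quad\alpha\tag{1}$$

$$\text{s.t.}\quad\forall i<j\in N\qquad g_{ij}:=|p_i-p_j|^2-\alpha\ge0\tag{2}$$

$$\forall t\in\{x_1,y_1,\dots,x_n,y_n,\alpha\}\qquad t(1-t)\ge0.\tag{3}$$

The classical estimates [1] are $L_n\le m^*\le U_n$, where

$$L_n=\sqrt{\frac{2}{\sqrt3\,n}},\qquad U_n=\frac1{n-1}+\sqrt{\frac1{(n-1)^2}+\frac{2}{\sqrt3\,(n-1)}}=L_n+O(1/n).\tag{4}$$

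The upper one restates Oler's inequality [2]: a square of side $\ell$ contains at most $\frac2{\sqrt3}\ell^2+2\ell+1$ points at mutual distances at least 1.

The usual convex relaxations are far weaker than $U_n$. Khajavirad [3], proving conjectures of Anstreicher [4], solved a range of linear and semidefinite relaxations, with and without symmetry breaking. None has value below $1/6$, whereas $\alpha^*=\Theta(1/n)$. Costa [5] used $L_n$, $U_n$ and properties due to Locatelli and Raber [6] to fix points on the sides and tighten the model. This raises the question of whether such geometric knowledge has to be supplied by hand.

We show that it does not. A relaxation of polynomial size, generated mechanically from (2)–(3), proves $m^*\le U_n-c/n$ for all large $n$, where $c>0$ is an absolute constant (Theorem 3). A relaxation of subexponential size determines $\alpha^*$ to any inverse polynomial accuracy (Theorem 4).

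The closest earlier results concern a different model. De Laat and Vallentin [7] defined a hierarchy of infinite-dimensional programs bounding the number of points at a prescribed distance. Cohn and Salmon [8] proved that its Euclidean limits converge to the sphere packing density. According to the preprint [9], the two-point bound of Cohn and Elkies already gives the exact planar density. Results on density concern the leading term of (4), while improving on $U_n$ requires control of the second term.

## 2. Semidefinite relaxations for the PPS problem

After defining the relaxation, we prove that it implies every packing bound which is a sum of local inequalities. We then construct such a bound, stronger than Oler's, from the way a packing meets the sides of the square. The two main theorems close the section. All implied constants are absolute.

### 2.1. The relaxation

The *width* of a monomial is the number of indices $i$ such that $x_i$ or $y_i$ occurs in it. Let $\mathcal P_{w,r}$ be the span of the monomials in $(x,y,\alpha)$ of width at most $w$ and degree at most $r$. Let $\mathcal C$ consist of the constant 1 and the polynomials in (2)–(3). The relaxation $R(w,r)$ is

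$$\alpha_{w,r}=\sup\big\{E[\alpha]\ :\ E[1]=1,\quad E[f^2g]\ge0\ \ \forall f\in\mathcal P_{w,r},\ \forall g\in\mathcal C\big\},\tag{5}$$

where $E$ ranges over the linear functionals on $\mathcal P_{2w+2,2r+2}$.

This is a semidefinite program of size $(nr)^{O(w)}$, whose matrices are principal submatrices of those in Lasserre's hierarchy [10]. Evaluation at an optimal solution is feasible, so $\alpha_{w,r}\ge\alpha^*$.

### 2.2. Local bounds are implied by the relaxation

An *$m$-packing* is a set of points at mutual distances at least $m$. Given a set $X$, we call $B$ a *$K$-local bound* for the $m$-packings in $X$ if there is a finite decomposition

$$B-|P|=\sum_jF_j(P\cap W_j)\qquad\text{for all $m$-packings }P\subseteq X,\tag{6}$$

in which each $F_j$ is nonnegative and no $W_j\subseteq X$ contains an $m$-packing of more than $K$ points. A $K$-local bound remains one if $B$ is increased or $X$ is replaced by a subset.

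We shall round the variables to a grid with a polynomial kernel, a familiar tool in the analysis of moment hierarchies (see [11]).

**Lemma 1.** *Let $1/\eta\ge2$ be an integer, $G=\eta\mathbb Z\cap[-3,3]$ and $0<\tau\le\eta$. There are polynomials $\kappa_a$, $a\in G$, of degree $O(\eta^{-1}\log(1/\tau))$, which sum to 1, are nonnegative on $[-3,3]$, and satisfy $\kappa_a(t)\le\tau$ whenever $t\in[-3,3]$ and $|t-a|\ge\eta$.*

*Proof.* Let $\delta=\eta/7$ and let $T_D$ be the Chebyshev polynomial of degree $D$. The function
$$J(\theta)=T_D\big(\cos(\theta/2)/\cos(\delta/2)\big)^2$$
is an even trigonometric polynomial of degree $D$. It is at most 1 for $\delta\le|\theta|\le\pi$, and at least $\frac14e^{\Omega(D\delta)}$ for $|\theta|\le\delta/2$. Hence, for some $D=O(\eta^{-1}\log(1/\tau))$, a random angle $\Theta\in[-\pi,\pi]$ with density proportional to $J$ satisfies $\Pr(|\Theta|>\delta)\le\tau$.

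For $t=3\cos\theta$, let $\kappa_a(t)$ be the probability that $a$ is the point of $G$ nearest to $3\cos(\theta+\Theta)$. This is an even trigonometric polynomial in $\theta$ of degree at most $D$, hence a polynomial in $t$. If $|\Theta|\le\delta$, the nearest point is within $3\delta+\eta/2<\eta$ of $t$. □

Call a polynomial in a single variable *admissible* if its degree is at most $D+2$ and its values on $[-3,3]$ lie in $[0,2]$. For a power series $f=\sum_\mu c_\mu\mu$, where $\mu$ runs over monomials, put $\|f\|=\sum_\mu|c_\mu|2^{\deg\mu}$. This norm is submultiplicative.

**Lemma 2.** *Let $E$ be feasible for $R(w,r)$. Let $\Phi$ be a product of at most $2w+1$ admissible polynomials, let $g\in\mathcal C$, and let $f$ be a polynomial of degree $O(wD)$ with $\|f\|\le2^{O(wD)}$. Assume one of the following:*

*(a) $\Phi$, $f$ and $g$ together involve at most $w$ points;*

*(b) $g=1$, and each monomial of $f$, together with $\Phi$, involves at most $w$ points.*

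*If $r/(wD)$ exceeds a sufficiently large constant, then $E[\Phi f^2g]\ge-2^{-r/4}$.*

*Proof.* The identity $1-t^2=(1-t)^2+2t(1-t)$ and induction on the degree give $E[\mu^2]\le1$ for every monomial $\mu\in\mathcal P_{w,r}$. By the Cauchy–Schwarz inequality,

$$|E[\mu]|\le1\qquad\text{for every monomial }\mu\in\mathcal P_{2w,r}.\tag{7}$$

Let $\varphi$ be admissible. By the Fejér–Riesz theorem, $\varphi(3\cos\theta)=|\sum_{j=0}^{D+2}c_je^{ij\theta}|^2$ with real $c_j$ and $\sum c_j^2\le2$. Separating real and imaginary parts gives
$$\varphi(t)=q_1(t)^2+\big(q_2(t)\sqrt{9-t^2}\big)^2,$$
where $q_1,q_2$ are polynomials of norm $2^{O(D)}$. The series of $\sqrt{9-t^2}$ has radius of convergence 3, so its norm is finite.

Thus $\Phi f^2=\sum_hh^2$ for $2^{O(w)}$ power series $h$ of norm $2^{O(wD)}$, whose monomials have width at most $w$. Let $\bar h$ be the truncation of $h$ to degree $s=\lfloor r/2\rfloor-1$. Then $E[g\bar h^2]\ge0$. The polynomial $\Delta=\Phi f^2g-g\sum_h\bar h^2$ belongs to $\mathcal P_{2w,r}$, has no term of degree at most $s$, and has norm $2^{O(wD)}$. By (7), $|E[\Delta]|\le2^{-s}\|\Delta\|\le2^{-r/4}$. □

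**Theorem 1.** *There is a constant $C$ with the following property. Let $K\ge1$, $m>0$ and $0<\varepsilon<1$. If $n-1$ is a $K$-local bound for the $m$-packings in $[0,1]^2$, then*
$$\alpha_{2K,r}\le m^2+\varepsilon\qquad\text{for all }r\ge CK^2\varepsilon^{-1}\log(n/\varepsilon).$$

*Proof.* Suppose that $E$ is feasible and $E[\alpha]>m^2+\varepsilon$. By (7), $E[\alpha]\le1$, so $m<1$. For large constants $C_0$ and $A$, chosen in this order, put
$$\eta=1/\lceil C_0/\varepsilon\rceil,\qquad Q=(n/\eta)^K,\qquad\tau=Q^{-A}.$$
Take the polynomials of Lemma 1, with $D$ of order $\eta^{-1}\log(1/\tau)$. If $C$ is large enough, Lemma 2 applies with $w=2K$ and error at most $\tau$.

Call a number *small* if its absolute value is at most $\tau Q^{O(1)}$, with an exponent independent of $A$. A sum of $Q^{O(1)}$ small numbers is small.

*Step 1: fixing $\alpha$.* The numbers $\omega_b=E[\kappa_b(\alpha)]$ sum to 1 and are at least $-\tau$. The polynomial $2\eta+\sum_b(b-t)\kappa_b(t)$ is admissible, so
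$$\sum_{b\in G}\big(b-E[\alpha]+3\eta\big)\,\omega_b\ge\eta-\tau.$$
There is therefore a $b\ge E[\alpha]-3\eta$ with $\omega_b\ge\eta^3$, since otherwise the sum would be at most $O(\eta^2)$. Fix this $b$ and put $E'[f]=E[\kappa_b(\alpha)f]/\omega_b$.

*Step 2: discarding infeasible assignments.* For $a=(a',a'')\in G^2$, write $\kappa_a(p_i)=\kappa_{a'}(x_i)\kappa_{a''}(y_i)$. Consider a product
$$\Pi=\kappa_b(\alpha)\prod_{i\in I}\kappa_{a_i}(p_i),\qquad I\subseteq N,\quad|I|\le2K.$$
Let $g\in\mathcal C$ involve only variables of $\Pi$. Let $v$ be the vector of the at most five variables of $g$, and let $v^0$ be the grid values which $\Pi$ assigns to them. For some constant $C_1$ and all real $v$,
$$g(v)\le g(v^0)+C_1\eta+\eta^{-1}|v-v^0|^2.$$
The difference between the two sides is a nonnegative quadratic. It is thus a sum of at most six squares of affine functions with coefficients $O(1/\eta)$, to which Lemma 2 applies.

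Let $t$ be one of these variables, with grid value $a$. The polynomial $(\eta^2-(t-a)^2)\kappa_a(t)+36\tau$ is admissible, so
$$E[\Pi\,(t-a)^2]\le\eta^2E[\Pi]+36\tau\,E[\Pi/\kappa_a(t)]+\tau.$$
Here $|E[\Pi/\kappa_a(t)]|\le Q^{O(1)}$, because the products of kernels in the same variables sum to 1 and $E$ is at least $-\tau$ on each. Consequently
$$-\tau\le E[\Pi g]\le\big(g(v^0)+(C_1+5)\eta\big)E[\Pi]+\text{small}.$$
Since $E[\Pi]\ge-\tau$, the number $E[\Pi]$ is small whenever $g(v^0)\le-C_2\eta$, where $C_2=C_1+6$.

Let $X=G^2\cap[-C_2\eta,1+C_2\eta]^2$ and $m'=(1+2C_2\eta)m$. For the rest of the proof, a *packing* is an $m'$-packing in $X$. By scaling, $n-1$ is a $K$-local bound for these packings. For large $C_0$ we have $b-m'^2\ge C_2\eta$. Applying the above to (2) and (3), we obtain:

$$E'\Big[\prod_{i\in I}\kappa_{a_i}(p_i)\Big]\text{ is small unless the $a_i$ are distinct and form a packing.}\tag{8}$$

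*Step 3: forgetting the labels.* Given $p_1,\dots,p_n\in[-3,3]^2$, choose independent points $\hat p_i\in G^2$ with $\Pr(\hat p_i=a)=\kappa_a(p_i)$. We write $\mathbb M$ for the mean over this choice; it is a polynomial in $p_1,\dots,p_n$. Let $Z_a=|\{i:\hat p_i=a\}|$ and $Z_S=\prod_{a\in S}Z_a$.

For $S\subseteq X$, let $\mathbf 1_S$ be the function on packings $P$ which indicates that $S\subseteq P$. It vanishes unless $S$ is a packing, and the functions indexed by packings are linearly independent. We can thus define a linear functional by
$$\langle\mathbf 1_S\rangle=E'[\mathbb MZ_S]\qquad\text{for packings $S$ with }|S|\le2K.$$
Then $\langle1\rangle=1$. By (8) and $\sum_{a\in G^2}Z_a=n$, the function $|P|=\sum_{a\in X}\mathbf 1_{\{a\}}(P)$ satisfies $\langle|P|\rangle=n+\text{small}$.

Let $S,S'$ be packings of size at most $K$, and expand $Z_SZ_{S'}$ into indicators of assignments of labels to grid points. The assignments giving one label to each point of $S\cup S'$ add up to $Z_{S\cup S'}$. All the others give two labels to some point. By (8), whether or not $S\cup S'$ is a packing,

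$$E'[\mathbb M(Z_SZ_{S'})]=\langle\mathbf 1_S\mathbf 1_{S'}\rangle+\text{small}.\tag{9}$$

*Step 4: positivity on local functions.* We use idempotents, as in the analysis of 0–1 programs [12]. Let $W\subseteq X$ contain no packing of more than $K$ points, and let $T\subseteq W$ be a packing. The indicator of $P\cap W=T$ is
$$\chi=\sum_{T\subseteq S\subseteq W}(-1)^{|S\setminus T|}\,\mathbf 1_S,$$
where $S$ runs over packings. Let $F$ be the same sum with $Z_S$ in place of $\mathbf 1_S$. By (9),
$$\langle\chi\rangle=\langle\chi^2\rangle=E'[\mathbb M(F^2)]+\text{small}.$$

The variable $F$ is a signed sum of $Q^{O(1)}$ products of at most $K$ indicators $[\hat p_i=a]$ with distinct labels. Write each indicator as $\kappa_a(p_i)$ plus a variable of mean zero, and expand. Let $F_I(\hat p_I;p)$ collect the terms whose mean-zero factors have label set $I$. These components are orthogonal (this is Hoeffding's decomposition), which gives the polynomial identity
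$$\mathbb M(F^2)=\sum_{|I|\le K}\ \sum_{a\in(G^2)^I}\Big(\prod_{i\in I}\kappa_{a_i}(p_i)\Big)F_I(a;p)^2.$$
Each $F_I(a;p)$ has degree $O(KD)$ and norm $2^{O(KD)}$. Each of its monomials, together with $I$, involves at most $K$ points. Lemma 2(b) now shows that $\langle\chi\rangle$ is bounded below by a small number.

By (6), the function $n-1-|P|$ is a nonnegative combination of such indicators $\chi$. They lie in a space of dimension $Q^{O(1)}$, so by Carathéodory's theorem $Q^{O(1)}$ of them suffice. Evaluation at $P=T$ shows that each coefficient is at most $n-1$. Hence $\langle n-1-|P|\rangle$ is bounded below by a small number. By Step 3 it equals $-1+\text{small}$, a contradiction when $A$ is large. □

### 2.3. A local bound from the sides of the square

In this section $P$ is a 1-packing in $\Omega=[0,\ell]^2$, with $\ell\ge100$. We use Voronoi cells truncated at radius $\rho=1/\sqrt3$, following Fejes Tóth [13]. The approach to finite packings through such cells goes back to Groemer [14].

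The *cell* of $p\in P$ consists of the points of the plane within distance $\rho$ of $p$ which are not closer to another point of $P$. The *neighbours* of $p$ are the other points of $P$ at distance less than $2\rho$.

A neighbour at distance $1+e$ cuts a cap of area $\lambda(e)$ from the disc of radius $\rho$ about $p$. The function $\lambda$ is convex and vanishes at $2\rho-1$. Therefore

$$\lambda(e)\le\lambda_0-\frac e6,\qquad\lambda_0=\lambda(0)=\frac\pi{18}-\frac{\sqrt3}{12}=0.0301\ldots\tag{10}$$

If two neighbours at distances $d=1+e$ and $d'=1+e'$ subtend an angle $\phi$ at $p$, then $\cos\phi\le(d^2+d'^2-1)/(2dd')$. On $[1,2\rho]^2$ this fraction increases from $1/2$ to $5/8$, and its partial derivatives lie in $(0,1/2]$. Since $|\arccos'|<4/3$ on $[1/2,5/8]$, we get

$$\phi>51^\circ,\qquad\phi\ge\frac\pi3-\frac23(e+e').\tag{11}$$

**Lemma 3.** *The cell of $p$ has area $\sqrt3/2+s$ with $s\ge0$. If $s<\lambda_0$, then $p$ has exactly six neighbours, their distances from $p$ are at most $1+6s$, and the angles between consecutive ones are within $20s$ of $\pi/3$.*

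*Proof.* Let the neighbours be at distances $1+e_1,\dots,1+e_\nu$. By (11), $\nu\le7$. As $\pi\rho^2-6\lambda_0=\sqrt3/2$, inequality (10) gives
$$s\ge(6-\nu)\lambda_0+\tfrac16\textstyle\sum_je_j.$$
If $\nu=7$, summing (11) around $p$ yields $\sum e_j\ge\pi/4$, so $s>\lambda_0$. If $\nu\le5$, then $s\ge\lambda_0$. If $\nu=6$, then $0\le\sum e_j\le6s$. The six angles are then at least $\pi/3-4s$ and sum to $2\pi$. □

Let $\mu$ be area on $\Omega$ plus $\sqrt3/4$ times length on $\partial\Omega$, so that $\mu(\Omega)=\ell^2+\sqrt3\,\ell$. Put
$$s(p)=\mu(\text{cell of }p)-\sqrt3/2.$$
If $p$ is at distance at least $\rho$ from $\partial\Omega$, this is the number $s$ of Lemma 3. Call $p$ *exceptional* if it is at distance less than $\rho$ from two sides. Each corner has at most one exceptional point.

**Lemma 4.** *If $p$ is not exceptional and its distance from a side is $y<\rho$, then $s(p)\ge0$. The inequality is strict if $y>0$.*

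*Proof.* Let the side be the horizontal axis and $p=(0,y)$.

Suppose first that $y\ge\rho/2$. Let $u=(x,0)$ satisfy $|x|\le\rho/2$ and $t=|u-p|\le\rho$. A point $q$ of the upper half-plane with $|q-u|<t$ would satisfy $|q-p|^2<2t^2+2t|x|\le1$, so $u$ belongs to the cell. The cell thus contains a segment of the side of length $\min\{h,\rho\}$, where $h=2\sqrt{\rho^2-y^2}$.

The part of the disc below the side has area at most $h\rho/2<\frac{\sqrt3}4h$. Its area is also at most $\frac\pi9-\frac{\sqrt3}{12}<\frac{\sqrt3}4\rho$, the value at $y=\rho/2$. The segment more than compensates for this loss, and Lemma 3 gives $s(p)>0$.

Suppose now that $y<\rho/2$. The part of the disc above the side has area at least $\pi/6+y$. The cell contains the disc of radius $1/2$ about $p$, hence a segment of the side of length $\sqrt{1-4y^2}\ge1-3y^2$. Let $\beta$ be the total area of the parts of the caps above the side. Then

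$$s(p)\ge\frac\pi6+y+\frac{\sqrt3}4(1-3y^2)-\frac{\sqrt3}2-\beta\ \ge\ 3\lambda_0+\frac58y-\beta.\tag{12}$$

The directions of the $\nu$ neighbours lie in $[-\arcsin y,\pi+\arcsin y]$, and $\arcsin y<17^\circ$. By (11), $\nu\le5$. There are three cases.

- If $\nu\le3$, then $\beta\le3\lambda_0$ and $s(p)\ge5y/8$.
- If $\nu=5$, then (11) forces $\arcsin y>12^\circ$, so $y>0.2$ and $s(p)>1/8-2\lambda_0>0$.
- If $\nu=4$, let the directions be $\phi_1<\dots<\phi_4$ and put $e=e_1+2e_2+2e_3+e_4$. By (11), $\phi_1+(\pi-\phi_4)\le2e/3$.

  The caps lie in the annulus of radii $1/2$ and $\rho$ about $p$, which has area $1/24$ per radian. Its points above the side have directions in $[-\psi,\pi+\psi]$, where $\psi=\arcsin2y\le3y$. Each cap is symmetric about the ray towards its neighbour. Hence the first cap contributes at most $\lambda(e_1)/2+(\phi_1+\psi)/24$ to $\beta$, and the last at most $\lambda(e_4)/2+(\pi-\phi_4+\psi)/24$. By (10),
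  $$\beta\le3\lambda_0-\frac e{12}+\frac e{36}+\frac y4,$$
  and (12) gives $s(p)\ge3y/8$. □

Define a nonnegative measure $\sigma$ as follows. Restrict $\mu$ to the complement of the cells of the nonexceptional points, and add a mass $s(p)$ at each nonexceptional $p$. Distinct cells overlap in $\mu$-null sets. If $P$ has $n_0\le4$ exceptional points, then

$$\frac2{\sqrt3}\ell^2+2\ell+4-|P|=\frac2{\sqrt3}\,\sigma(\Omega)+(4-n_0).\tag{13}$$

Up to the constant term, this is a local form of Oler's inequality. To gain a multiple of $\ell$, we use the fact that a hexagonal lattice cannot have rows parallel to two adjacent sides.

For $z\in\Omega$, let $H(z)$ be the $\sigma$-measure of the disc of radius 20 about $z$. Let $p$ be the point of $P$ nearest to $z$, and let $q$ be its nearest neighbour, with ties broken lexicographically. Put $\Psi(z)=\cos6\theta$, where $\theta$ is the direction of $q-p$. If $P$ has no point within distance 1 of $z$, or $p$ has no neighbour, put $\Psi(z)=0$. Both $H(z)$ and $\Psi(z)$ depend only on the points of $P$ within distance 22 of $z$.

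**Lemma 5.** *There is a constant $C_3$ such that, for every $P$:*

*(a) $\Psi(z)-\Psi(z')\le C_3H(z)$ if $|z-z'|=1$ and $z,z'\in[4,\ell-4]^2$;*

*(b) $\frac12-\Psi(j,4)\le C_3H(j,4)$ and $\frac12+\Psi(4,j)\le C_3H(4,j)$ if $30\le j\le\ell-30$.*

*Proof.* Since $|\Psi|\le1$, it is enough to consider values of $H$ below a small absolute constant.

(a) There are points of $P$ within $0.6$ of $z$ and of $z'$, because otherwise a disc of radius $0.6-\rho$ would miss all cells. Let $p,p'$ be the nearest ones, so that $|p-p'|\le2.2$. Every point of $P$ within $2.2$ of $p'$ is at distance more than $\rho$ from $\partial\Omega$. Lemma 3 applies to it with $s\le H(z)$.

Starting from $p$, and until $p'$ is reached, move to a neighbour whose direction is within $31^\circ$ of the direction towards $p'$. Each step has length between 1 and 1.01, and lowers the squared distance to $p'$ by at least $0.7$. We therefore reach $p'$ in at most seven steps. At each point visited, the six directions agree modulo $\pi/3$ up to $O(H(z))$. This proves (a).

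(b) Exchanging the coordinates changes the sign of $\cos6\theta$, so we treat only the bottom side. Translate so that $z=(0,4)$. It suffices to exclude a sequence of packings with $H(z)\to0$ and $\Psi(z)<1/2$.

Pass to a subsequence converging in the disc of radius 25 about $z$, and consider the limit packing within distance 19 of $z$. The closed discs of radius $\rho$ about its points cover this part of the half-plane. Moreover, $s(p)=0$ by continuity. By Lemmas 3 and 4, each point either lies on the side, or is surrounded by a regular hexagon of six neighbours at distance 1. In the second case its height is at least $\rho$.

The side is therefore covered by the discs centred on it. Take two consecutive centres $p,p'$ near the origin, so that $1\le|p-p'|\le2\rho$. The point at height $0.4$ above their midpoint is farther than $\rho$ from every centre on the side. It is thus within $\rho$ of a point $q$ surrounded by a regular hexagon, and $|q-p|,|q-p'|<1.3$.

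Apart from $q$ and its six neighbours, no point of the packing can be at distance less than $\sqrt3$ from $q$. Hence $p$ and $p'$ are adjacent vertices of the hexagon, which consequently has a horizontal edge. This orientation propagates from $q$ to its neighbours above the side, then to theirs, and so on. The limit packing thus coincides near $z$ with a hexagonal lattice having horizontal rows. So $\Psi(z)\to1$, a contradiction. □

**Theorem 2.** *There are constants $K$ and $c_0>0$ such that, for all sufficiently large $\ell$, the number $\frac2{\sqrt3}\ell^2+(2-c_0)\ell$ is a $K$-local bound for the 1-packings in $[0,\ell]^2$.*

*Proof.* Call a function of $P$ *locally nonnegative* if it is a finite sum of nonnegative functions, each depending only on the points in a disc of radius 23. Such a disc contains a bounded number $K$ of points of $P$.

For each integer $j\in[30,\ell-30]$, let $z_0,\dots,z_q$ be the path with unit steps from $(j,4)$ up to $(j,j)$ and then left to $(4,j)$. By Lemma 5, the functions
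$$C_3H(z_0)-\tfrac12+\Psi(z_0),\qquad C_3H(z_i)-\Psi(z_i)+\Psi(z_{i+1})\quad(i<q),\qquad C_3H(z_q)-\tfrac12-\Psi(z_q)$$
are locally nonnegative. The values of $\Psi$ cancel in their sum, so $2C_3\sum_iH(z_i)-1$ is locally nonnegative.

There are at least $\ell-61$ such paths, and they are disjoint. Let $\Gamma$ be the set of all their vertices. A point lies in at most $41^2$ discs of radius 20 with integer centres. Hence $\sigma(\Omega)-41^{-2}\sum_{z\in\Gamma}H(z)$ is the $\sigma$-integral of a fixed nonnegative function. Splitting the integral over unit squares shows that it is locally nonnegative.

It follows that $\sigma(\Omega)-(\ell-61)/(2\cdot41^2C_3)$ is locally nonnegative. So is $4-n_0$, corner by corner. Substitution in (13) completes the proof. □

### 2.4. Bounds given by the relaxation

**Theorem 3.** *There are constants $w$ and $c>0$ such that, for all sufficiently large $n$,*
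$$m^*\le\sqrt{\alpha_{w,n^2}}\le U_n-\frac cn.$$
*In particular, the relaxation $R(w,n^2)$ has size polynomial in $n$, and $\alpha_{w,n^2}=\big(1+O(n^{-1/2})\big)\alpha^*$.*

*Proof.* The number $\ell_0=1/U_n$ satisfies $\frac2{\sqrt3}\ell_0^2+2\ell_0=n-1$. For $\ell=\ell_0+c_0/3$ and large $n$,
$$\frac2{\sqrt3}\ell^2+(2-c_0)\ell=n-1-\Big(1-\frac4{3\sqrt3}\Big)c_0\ell_0+O(1)\le n-1.$$
By Theorem 2 and scaling, $n-1$ is a $K$-local bound for the $m$-packings in the unit square, where $m=1/\ell=U_n-(c_0/3+o(1))U_n^2$.

Apply Theorem 1 with $\varepsilon=n^{-7/4}$. The required degree is less than $n^2$ for large $n$, and $\sqrt{m^2+\varepsilon}=m+o(1/n)$. This gives the inequality with $w=2K$. The last assertion follows from (4). □

For higher accuracy we write a dynamic program as a local bound, an idea known from 0–1 programs of small treewidth [15].

**Theorem 4.** *For every $n\ge4$ and $0<\varepsilon<1$, there are $w=O(\sqrt n)$ and $r=O(n\varepsilon^{-1}\log(n/\varepsilon))$ such that*
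$$\alpha^*\le\alpha_{w,r}\le\alpha^*+\varepsilon.$$
*The relaxation $R(w,r)$ has size $\exp(O(\sqrt n\log(n/\varepsilon)))$.*

*Proof.* Let $m=m^*+\varepsilon/4$, so that every $m$-packing in the square has at most $n-1$ points. Partition the square into consecutive vertical strips $V_1,\dots,V_q$ of width $m$, the last possibly narrower.

For an $m$-packing $S\subseteq V_j$, let $f_j(S)$ be the largest size of an $m$-packing in $V_1\cup\dots\cup V_j$ whose intersection with $V_j$ is $S$. Put $V_0=\emptyset$ and $f_0=0$. Then
$$n-1-|P|=\big[n-1-f_q(P\cap V_q)\big]+\sum_{j=1}^q\big[f_j(P\cap V_j)-f_{j-1}(P\cap V_{j-1})-|P\cap V_j|\big].$$
Each bracket is nonnegative, because points in nonadjacent strips are at distance at least $m$. Each depends on at most two strips, which contain $O(1/m)=O(\sqrt n)$ points of $P$. Theorem 1, with accuracy $\varepsilon/4$, gives the result. □

## 3. Comparison with other relaxations

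The matrices of $R(w,r)$ couple monomials in different groups of points. The following observation, of a kind familiar from the pigeonhole principle, shows that this coupling is essential. It covers reformulation-linearization constraints involving at most $w$ points, and also semidefinite constraints imposed separately on each group of $w$ points.

**Proposition 1.** *Let $4\le w\le n$. Suppose that a relaxation imposes only $E[1]=1$ and inequalities $E[f]\ge0$, where each $f$ involves $\alpha$ and at most $w$ points and is nonnegative whenever these satisfy (2)–(3). Then its value is at least $L_w^2$.*

*Proof.* List the points of an optimal $w$-point packing in uniformly random order, and set $\alpha=L_w^2$. To define $E$ on a monomial of width at most $w$, assign its indices to distinct positions in the list and take the mean. The result does not depend on the assignment, so every inequality of the stated form holds. □

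We next consider Costa's formulation [5, (32)–(53)]. It fixes
$$k(n)=2+\max\Big\{0,\Big\lfloor\frac1{2U_n}-\frac{\sqrt2}2\Big\rfloor\Big\}$$
points on each vertical side. For large $n$, it requires consecutive gaps between $L_n$ and $2U_n$, with the extreme points within $U_n$ of the corners.

We analyse this model as printed, although it can exclude optimal packings. For $n=18$ we have $k(n)=2$ and $U_n<1/3$. In the optimal packing $\{(i/4,j/6):i+j\text{ even}\}\cap[0,1]^2$, however it is oriented, the two selected points on a side would have to be corners. Their gap then exceeds the permitted $2U_n$.

**Proposition 2.** *Substitute the fixed coordinates of Costa's formulation and adjoin its inequalities to $\mathcal C$. As $n\to\infty$, the resulting relaxation $R(n,r)$ has value $(4+o(1))\alpha^*$, uniformly for $1\le r\le k(n)-3$.*

*Proof.* Let $u=y_2-y_1$ and $v=2U_n$. The constraints $L_n\le u\le v$ and the identity
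$$2v(v^2-u^2)=(v-u)^2(v+u)+(v+u)^2(v-u)$$
give $E[\alpha]\le E[u^2]\le4U_n^2$.

Conversely, put $M=k(n)-1$, $h=(1-2U_n)/M$ and $\alpha=h^2$. Then $h\le2U_n$ and $h\sim2U_n$. Place the side points at heights $U_n+jh$, $0\le j\le M$. For each other point take $x_i=1/2$ and $y_i=2U_n+hB_i$, where the $B_i$ are independent sums of $M$ fair bits. Let $E$ be the expectation. For large $n$, every constraint holds with probability 1, except (2) for two points $i,j$ with abscissa $1/2$.

For such a pair we use the classical parity argument (compare [16]). If $\deg f\le r$, then $f^2g_{ij}$ has degree less than $2M$ in the bits. Its mean is therefore unchanged by conditioning on the sum of the $2M$ bits of $B_i$ and $B_j$ being odd. Under that condition $|y_i-y_j|\ge h$, so $E[f^2g_{ij}]\ge0$. □

Table 1 summarizes the bounds for large $n$.

| Relaxation | Value |
|---|---|
| LP and SDP relaxations of [3, 4] | at least $1/6$ |
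| Valid inequalities on $w$ points at a time | at least $(1-o(1))\frac nw\,\alpha^*$ |
| Formulation of [5], with $1\le r\le k(n)-3$ | $(4+o(1))\alpha^*$ |
| Theorem 3, polynomial size | $(1+O(n^{-1/2}))\alpha^*$, and below $U_n^2$ |
| Theorem 4, size $\exp(O(\sqrt n\log(n/\varepsilon)))$ | at most $\alpha^*+\varepsilon$ |

Table 1: Upper bounds on $\alpha^*$ obtained without branching.

## 4. Conclusion

For large $n$, the plain formulation of PPS has a polynomial-size relaxation which is stronger than the geometric bound $U_n$ used to tighten it. The monomials that matter have high degree but involve few points, and they must be collected in a common semidefinite constraint. By Theorem 1, any future bound of the form (6) with constant $K$ is also reproduced, to inverse polynomial accuracy, by a relaxation of polynomial size.

The width in Theorem 3 is too large for computation, and the compactness argument in Lemma 5 leaves $c$ unspecified. Two questions remain: how small a width suffices to improve on $U_n$, and whether constant width can determine $m^*$ up to $o(1/n)$.
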